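# Quantification with Chosen Labels: the Anchored Ratio Estimator and its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantification asks for the prevalence of a label in an unlabeled target population. Under prior probability shift, with $n$ training instances labeled at random, the minimax squared error is of order $1/n$, however many unlabeled instances there are. We ask what is possible when the analyst chooses which instances to label. For each pair of populations with overlapping classes, we determine the best attainable error up to a constant. It can be as small as $1/n^2$. It is attained by labeling, in a single batch, instances about which a classifier is *most* confident, and no sequential rule does better. The method has no tuning parameters. It also gives confidence intervals of optimal length whose finite-sample coverage requires only weak prior shift. Finally, we determine, up to logarithms, the cost of having to learn where the confident instances are.

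## 1. Introduction

A company wants the proportion of favorable reviews of a new product. It has many unlabeled reviews of this product and of an older one, and it can pay for only a few reviews of the older product to be labeled. Which ones should it pick?

Work on quantification usually takes the labeled sample as given. Vaz, Izbicki and Stern (2019) show that, under prior probability shift, $n$ random labels lead to a minimax squared error of order at least $1/n$. They also show that ratio estimators, which include the adjusted count (Forman, 2008), attain this rate. The best constant in front of $1/n$ is studied by Hall and Titterington (1984) and Chow (2022). When labels can be chosen, the standard advice is to favor uncertain instances (Neyman, 1938; Zrnic and Candès, 2024). For overlapping classes, this too improves only the constant. Zhao et al. (2021) choose labels under prior shift, but their goal is classification.

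Another literature uses no labels. Suppose the classes are *mutually irreducible*, meaning that neither class distribution contains the other as a mixture component. Then two unlabeled mixtures identify their proportions (Scott, Blanchard and Handy, 2013), which can be estimated from nearly pure regions, often called anchors (Scott, 2015; Liu and Tao, 2016; Garg et al., 2021). However, irreducibility cannot be checked without labels, and convergence can be arbitrarily slow (Blanchard, Lee and Scott, 2010). Zhu et al. (2023) relax it by assuming side information about the class posterior.

We show that chosen labels are best spent on measuring the purity of anchors. A small proportion can be estimated with small variance, so the error falls below $1/n$ whenever good anchors exist. Their existence does not have to be assumed. We prove matching upper and lower bounds at each distribution. To our knowledge, these are the first optimal rates for quantification with chosen labels.

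Section 2 states the problem. Subsection 2.1 gives the lower bound, Subsection 2.2 introduces the estimator, Subsection 2.3 chooses its anchors, and Subsection 2.4 works out examples. Section 3 treats anchors that must be learned and problems with more than two labels. The main proofs are in the appendix.

## 2. Quantification with chosen labels

Let $P$ and $Q$ be the laws of $(X,Y)$ in the training and target populations, where $Y\in\{0,1\}$. For a set $A$ of features, $P(A)$ means $P(X\in A)$. Write
$$\pi=P(Y=1),\qquad \theta=Q(Y=1),\qquad \Delta=|\theta-\pi|,\qquad \eta(x)=P(Y=1\mid X=x).$$

There are two independent i.i.d. pools of $2N$ instances, one from each population. A *procedure* sees all the features and requests at most $4n$ labels, where $1\le n\le N$. (The factors 2 and 4 only avoid rounding.) Each request may be randomized and may depend on everything seen so far. The procedure then reports an estimate of $\theta$ or an interval. An interval is *honest at level $\alpha$* if it covers $\theta$ with probability at least $1-\alpha$ whenever prior shift holds and $0<\pi<1$.

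A real score $g$ is given, and $B=\{g>0\}$ is the associated classifier. Fix $\kappa\in(0,1/4)$.

**Assumption 1 (Weak prior shift).** The law of $g(X)$ given $Y$ is the same under $P$ and $Q$.

**Assumption 2 (Separability).** $\kappa\le\pi\le1-\kappa$ and $P(B\mid Y=1)-P(B\mid Y=0)\ge\kappa$.

Assumption 1 is that of Vaz et al. (2019). Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between lines. Our procedure does not use $\kappa$.

Let $\mathcal A_0$ consist of the lower tails $\{g\le s\}$ and $\{g<s\}$, for $s\le\infty$. Let $\mathcal A_1$ consist of the upper tails.

**Definition 1.** The *impurity* of $A$ for label $j$ is $\beta_j(A)=P(Y\ne j\mid X\in A)$. With $M=N\Delta^2$ and $1/0=\infty$, put
$$t_j=\inf_{A\in\mathcal A_j}\Big\{\beta_j(A)+\frac{n}{M\,P(A)}\Big\},\qquad t=\min\Big\{1,\ \frac1n+t_0+t_1\Big\},\qquad R(P,Q)=\frac tn .$$

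Thus $n^{-2}\le R\le n^{-1}$. We show that $R$ is the optimal squared error.

### 2.1 Lower bound on the risk of every labeling rule

**Assumption 3.**

1. The law of $X$ given $Y$ is the same under $P$ and $Q$.
2. $\eta$ is a nondecreasing function of $g$.
3. $\kappa\le\theta\le1-\kappa$ and $\mathbb E_P[\eta(1-\eta)]\ge\kappa$.

Condition 2 says that the score ranks instances correctly. Every distribution has such a score, for example $\eta-\pi$. Condition 3 says that the classes overlap. Only the lower bounds use Assumption 3.

**Theorem 1.** *Let $(P,Q)$ satisfy Assumptions 2 and 3, and write $R=R(P,Q)$. There is a pair $(P',Q')$ that satisfies these assumptions with $\kappa/2$, has $R(P',Q')\le CR$, and has the following property. Every procedure, even one that may request labels from both pools, has mean squared error at least $cR$ under one of the two pairs.*

*Moreover, every interval that is honest at level $\alpha\le1/4$ has expected length at least $c\sqrt R$ under $(P,Q)$ itself.*

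This is a benchmark for each distribution, in the spirit of Cai, Low and Xia (2013). The next result shows where the labels must go for the error to be $o(1/n)$.

**Proposition 2.** *Under Assumptions 2 and 3, fix a labeling rule and let $\mathcal I=1+\mathbb E\sum_{i\text{ labeled}}1/\eta(X_i)$. For every $N$, an interval that uses this rule and is honest at level $\alpha\le1/4$ has expected length at least $c\,\mathcal I^{-1/2}$.*

If $\mathbb E_P[1/\eta]<\infty$, then $\mathcal I=O(n)$ for random labeling. The same holds for labeling with probability proportional to $\sqrt{\eta(1-\eta)}$. In that case, large pools alone do not improve the rate.

### 2.2 The anchored ratio estimator and its theoretical properties

Call a set $A$ *stable* if $P(A\mid Y=j)=Q(A\mid Y=j)$ for both $j$. Under Assumption 1, all tails of $g$ are stable. Let $y_A=P(Y=1\mid X\in A)$, with $y_A=\pi$ if $P(A)=0$. For a stable set, the law of total probability gives
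$$Q(A)=P(A)\{1+b\,(y_A-\pi)\},\qquad b=\frac{\theta-\pi}{\pi(1-\pi)}. \tag{1}$$
So $r_A=Q(A)/P(A)$ is an affine function of $y_A$. Two sets $A_0,A_1$ with different ratios $r_0,r_1$ determine the line, and hence $\theta$:
$$b=\frac{r_1-r_0}{y_1-y_0},\qquad \pi=y_0+\frac{1-r_0}{b},\qquad \theta=\pi+b\,\pi(1-\pi). \tag{2}$$

The choice $A_0=B^c$, $A_1=B$ gives the adjusted count. But the two sets need not cover the feature space. The ratios $r_j$ require no labels, and $y_j$ is cheap to estimate when it is near 0 or 1. Observing a line at its ends is classical (Elfving, 1952). Here it changes the rate, because the noise vanishes at the ends.

Formula (2) is unstable when $\theta\approx\pi$. We therefore fit (1) jointly on two *anchors* $A_0,A_1$ and on $A_2=B$.

**Definition 2 (Anchored ratio estimator).** Use the second half of each pool. For $j=0,1,2$, let $\hat p_j$ and $\hat q_j$ be the training and target frequencies of $A_j$. Label the first $m_j=\min(n,N\hat p_j)$ training instances in $A_j$, and let $\hat y_j$ be their mean label. Also label the first $n$ training instances, and let $\hat\pi$ be their mean label.

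A vector $(\pi',(p_j',q_j',y_j')_{j\le2})\in(0,1)\times[0,1]^9$ is *compatible* with $\theta'\in[0,1]$ if together they satisfy (1) for $j=0,1,2$. Its *discrepancy* is the largest of the ten numbers $m\,h^2(\hat v,v')$. Here $\hat v$ is one of the estimates above, $m$ is its sample size, $v'$ is the matching coordinate, and
$$h^2(v,v')=(\sqrt v-\sqrt{v'})^2+(\sqrt{1-v}-\sqrt{1-v'})^2 .$$
Terms with $m=0$ are zero. Let $T(\theta')$ be the infimum of the discrepancies of the vectors compatible with $\theta'$.

The estimator $\hat\theta$ is any point with $T(\hat\theta)\le\inf T+1$. The interval $I_\alpha$ is the convex hull of $\{\theta':T(\theta')\le\log(20/\alpha)\}$.

**Theorem 3.** *Let $A_0$, $A_1$ and $B$ be fixed stable sets, and let $0<\pi<1$. Then $I_\alpha$ covers $\theta$ with probability at least $1-\alpha$. Define*
$$\sigma^2=\frac1{n^2}+\sum_{j=0}^1\Big\{\frac{\beta_j(A_j)}n+\frac1{M\,P(A_j)}\Big\}.$$
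*Under Assumption 2,*
$$\mathbb E(\hat\theta-\theta)^2\le C\min(n^{-1},\sigma^2),\qquad \mathbb E|I_\alpha|^2\le C\log^2(20/\alpha)\min(n^{-1},\sigma^2).$$

### 2.3 Choosing the anchors without labels

Good anchors make $\sigma^2$ small. Finding them seems to require labels, because $\sigma^2$ involves the impurities. By (1), however, *differences* of impurities are proportional to differences of ratios, and these are visible in unlabeled data.

Let $\hat P,\hat Q$ be the empirical laws of the first halves of the pools. Put $\hat r_A=\hat Q(A)/\hat P(A)$ and $\hat D=\hat Q(B)-\hat P(B)$. Among the sets in $\mathcal A_j$ with $\hat P(A)>0$, choose $A_j$ to minimize
$$\Phi_j(A)=(-1)^j\,\frac{\hat r_A}{\hat D}+\operatorname{pen}(A),\qquad \operatorname{pen}(A)=\frac{n}{N\hat P(A)\hat D^2}. \tag{3}$$
If $\hat D=0$, take $A_0=A_1=B$. Garg et al. (2021) also select a tail by a penalized ratio. Their penalty is a confidence width, whereas ours is set by the label budget.

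**Theorem 4.** *With the anchors (3), the interval $I_\alpha$ has coverage at least $1-\alpha$ whenever Assumption 1 holds and $0<\pi<1$. Under Assumptions 1 and 2,*
$$\mathbb E(\hat\theta-\theta)^2\le C\,R(P,Q),\qquad \mathbb E|I_\alpha|^2\le C\log^2(20/\alpha)\,R(P,Q).$$

Theorems 1 and 4 match, with no logarithmic loss in $n$ or $N$. Our procedure requests only training labels, all at once. Hence sequential requests and target labels can improve on it by at most a constant factor.

### 2.4 Examples

Fix $(P,Q)$ satisfying Assumptions 2 and 3, with $\theta\ne\pi$. Constants in this subsection may depend on $(P,Q)$. As $N/n\to\infty$, we have $t_0\to\operatorname{ess\,inf}\eta$ and $t_1\to1-\operatorname{ess\,sup}\eta$. This gives the following.

**Corollary 5.** *As $n\to\infty$ and $N/n\to\infty$, the optimal error $R$ is $o(1/n)$ if and only if $\operatorname{ess\,inf}\eta=0$ and $\operatorname{ess\,sup}\eta=1$. This is the condition of mutual irreducibility.*

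| Class distributions | Order of $R$ |
|---|---|
| Each has a pure region of positive mass | $n^{-2}+N^{-1}$ |
| Densities proportional to $(1-x)^a$ and $x^a$ on $[0,1]$, $a>0$ | $n^{-2}+n^{-1/(1+a)}N^{-a/(1+a)}$ |
| $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, $\mu>0$ | $n^{-2}+n^{-1}e^{-\mu\sqrt{2\log(N/n)}}$ |

In the second row, a tail of mass $u$ has impurity of order $u^a$. In the third, $\{x\le-s\}$ has impurity of order $e^{-\mu s}$ and mass of order $e^{-s^2/2}/(1+s)$. Minimizing in Definition 1 gives the entries.

In the third row, and in the second when $a<1$, we have $\mathbb E_P[1/\eta]<\infty$. By Proposition 2, random labeling and uncertainty-weighted labeling remain at $1/n$ there.

## 3. Extensions

### 3.1 Learning the anchors

The available classifier may separate the classes and still rank the extreme instances poorly. One can then search for anchors in a finite family $\mathcal A$ of sets.

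Let $\ell=\log(4n|\mathcal A|)$ and $\omega_A=\{\ell/(N\hat P(A))\}^{1/2}$. Among the sets in $\mathcal A$ with $\omega_A\le1/2$, choose $A_j$ to minimize
$$\Phi_j(A)+10(1+\hat r_A)\,\omega_A/|\hat D| .$$
If no set qualifies or $\hat D=0$, take $A_0=A_1=B$.

**Theorem 6.** *Suppose that Assumption 2 holds and that $B$ and all sets in $\mathcal A$ are stable. Then the conclusions of Theorem 4 hold with $R$ replaced by*
$$R_{\mathcal A}=\min\bigg\{\frac1n,\ \frac1{n^2}+\sum_{j=0}^1\min_{A\in\mathcal A}\Big(\frac{\beta_j(A)}n+\frac1{MP(A)}+\frac1n\sqrt{\frac{\ell}{MP(A)}}\Big)\bigg\}.$$

The new term is at most $\ell/n^2+1/(MP(A))$, so the search adds at most $C\ell/n^2$ to the risk. Up to logarithms, it cannot be improved, even by using labels to guide the search.

**Theorem 7.** *Let $d\ge100$ and $0<p\le1/9$, and suppose that $\tau=\min\{1/2,\sqrt{d/(Np)}\}$ is at least $1/n$. On a feature space with $d+2$ points, let $B$ be one point. Consider the pairs $(P,Q)$ such that*

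- *prior shift holds, Assumption 2 holds with $\kappa=1/10$, and $\Delta\ge1/10$;*
- *each label has a set of impurity zero and $P$-mass at least $p$.*

*Every procedure that sequentially requests training labels has mean squared error at least $c\,\tau/(n\log^8d)$ at one of these pairs.*

For these pairs, Theorem 6 with the family of all subsets has $\ell\asymp d+\log n$. Its new term is then of order at most $n^{-1}\sqrt{(d+\log n)/(Np)}$.

### 3.2 More than two labels

With two populations, the improvement is special to binary labels. Suppose there are at least three labels, all with positive prevalence, and that $\mathbb E_P\min_y\eta_y>0$. Let $w_y=\theta_y/\pi_y$. Choose $v$ with $\|v\|_\infty=1$ and $\sum_y v_y=\sum_y w_yv_y=0$. Replace $\eta$ by $\eta+\delta v\min_y\eta_y$, keeping $w$ fixed.

Both feature distributions are unchanged. Every conditional label probability changes by a factor in $[1-\delta,1+\delta]$, so each label contributes $O(\delta^2)$ to the Kullback–Leibler divergence. Meanwhile $\theta_y$ moves by $\delta w_yv_y\,\mathbb E_P\min_k\eta_k$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives a lower bound of order $1/n$ for the prevalence vector, in the sense of Theorem 1.

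## 4. Final remarks

When labels can be chosen, the difficulty of binary quantification is governed by the mass and purity of the two tails of the score. One batch of labels, placed with the help of unlabeled data, is optimal up to a constant. Irreducibility determines how short the intervals are, but their validity does not depend on it.

We have not optimized the constants, tracked their dependence on $\kappa$, or run experiments. Open questions include the exact asymptotic constant, the logarithmic gap between Theorems 6 and 7, and the optimal rate with $k$ labels and $k$ populations.

## Appendix A. Proofs

Put $w_0=(1-\theta)/(1-\pi)$ and $w_1=\theta/\pi$, so that $b=w_1-w_0$. Under Assumption 2, we have $w_0,w_1\le1/\kappa$, $|b|\le1/\kappa$ and $4\Delta\le|b|\le2\Delta/\kappa$. Under Assumption 3 we also have $w_0,w_1\ge\kappa$, and the target features have density $r=w_0(1-\eta)+w_1\eta$ with respect to the training features.

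We build alternatives from a function $\eta'$ and a number $w_0'$. Let $P'$ have the feature law of $P$ and posterior $\eta'$. Let $Q'$ be $P'$ reweighted by $w_0'$ on $\{Y=0\}$ and by $w_1$ on $\{Y=1\}$, then normalized. The pair $(P',Q')$ satisfies prior shift. With $r'=w_0'(1-\eta')+w_1\eta'$ and $Z=\mathbb E_Pr'$, its target prevalence is $\theta'=w_1\pi'/Z$.

**Lemma 8.** *Under Assumptions 2 and 3, let $\delta\le c$, $\eta\le\eta'\le\eta+\delta$ and $|w_0'-w_0|\le2\delta/\kappa$. Put $\psi=(\eta'-\eta)^2/\{\eta'(1-\eta')\}$, with $0/0=0$. For any procedure, the Kullback–Leibler divergence from the law of its observations under $(P,Q)$ to that under $(P',Q')$ is at most*
$$CN\,\mathbb E_P(r'-r)^2+C\,\mathbb E\sum_{i\text{ labeled}}\{\delta^2+\psi(X_i)\}.$$

**Proof.** The training features contribute nothing. Write $r'/r=1+f$, where $|f|\le1/2$. Each target feature contributes
$$\log\mathbb E_Q(1+f)-\mathbb E_Q\log(1+f)\le\mathbb E_Q\{f-\log(1+f)\}\le\mathbb E_Qf^2\le C\,\mathbb E_P(r'-r)^2 .$$
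Labels are independent given the features. By the chain rule, it remains to add the Bernoulli divergences of the requested labels. We bound each by its chi-squared divergence. For a training label this is $\psi$. For a target label, the success probabilities are $w_1\eta/r$ and $w_1\eta'/r'$. Their difference is
$$\frac{w_1}{rr'}\{w_0(\eta'-\eta)+(w_0-w_0')\eta(1-\eta')\},$$
and the label variance under the alternative is at least $c\,\eta'(1-\eta')$. Since $\eta\le\eta'$, the divergence is at most $C(\psi+\delta^2)$. ∎

**Proof of Theorem 1.** By exchanging the labels, assume $t_0\ge t_1$. Put $s=\min(1,t_0)$, so that $t\le3\max(s,1/n)$. Let $\delta=c_0\sqrt{t/n}$, where $c_0$ is small and depends only on $\kappa$.

If $s\le1/n$, let $A=\emptyset$. Otherwise let $A=\{\eta<s/2\}$, which is a lower tail of $g$. If $P(A)>0$, the definition of $t_0$ gives $s\le s/2+n/(MP(A))$. In all cases, therefore,
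$$M\delta^2P(A)\le6c_0^2. \tag{4}$$

*Case 1: $P(A)\le\kappa^2/8$.* Take
$$\eta'=\eta+\delta(1-\eta)\mathbb 1_{A^c},\qquad w_0'=w_0-\frac{b\delta}{1-\delta}.$$
Direct substitution gives $r'=r$ on $A^c$ and $|r'-r|\le2|b|\delta$ on $A$. By (4), the first term in Lemma 8 is at most $Cc_0^2$.

Next, $\psi=0$ on $A$, and $\psi\le2\delta^2/\max(\eta,\delta)$ on $A^c$. If $s\le1/n$, then $n\psi\le2n\delta\le4c_0$. Otherwise $n\psi\le4n\delta^2/s\le12c_0^2$. The divergence is thus at most $Cc_0$.

Finally, $\pi'-\pi\ge\delta(1-\pi-P(A))\ge3\kappa\delta/4$ and $Z\le1+\kappa\delta/4$. Hence $\theta'/\theta=\pi'/(\pi Z)\ge1+\kappa\delta/4$.

*Case 2: $P(A)>\kappa^2/8$.* Now (4) gives $M\delta^2\le Cc_0^2$. Take $\eta'=\eta+\delta\eta(1-\eta)$ and $w_0'=w_0$. Then $|r'-r|\le|b|\delta$ and $\psi\le\delta^2$, so the divergence is at most $Cc_0^2$. Also $\pi'\ge\pi+\kappa\delta$. The derivative of $\theta'=w_1\pi'/\{w_0(1-\pi')+w_1\pi'\}$ with respect to $\pi'$ is at least $\kappa^4$.

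In both cases $\theta'-\theta\ge c\delta$. By Pinsker's inequality, the two laws of the observations are within $1/4$ in total variation. Le Cam's two-point bound gives the claim on squared error. Under $(P,Q)$, an honest interval contains $\theta$ with probability at least $3/4$ and $\theta'$ with probability at least $1/2$. It contains both with probability at least $1/4$, which gives the claim on length.

In both cases $\eta'$ is a nondecreasing function of $\eta$. The quantities in Assumptions 2 and 3 move by $O(\delta)$, so these assumptions hold with $\kappa/2$. Impurities increase by at most $\delta\le t$, and
$$|\theta'-\pi'|=\pi'(1-\pi')\,|w_1-w_0'|/Z\ge\Delta/2 .$$
Hence $R(P',Q')\le CR$. ∎

**Proof of Proposition 2.** Use Case 1 with $A=\emptyset$ and $\delta=c_0\mathcal I^{-1/2}$. Then $r'=r$ and $\delta^2+\psi\le3\delta^2/\eta$, so the divergence is at most $Cc_0^2$. Conclude as above. ∎

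**Lemma 9.** *In the setting of Theorem 3, let Assumption 2 hold and let $z\ge1$. Suppose that the true vector and a vector compatible with $\theta'$ both have discrepancy at most $z$. Then $|\theta'-\theta|\le Cz\min(n^{-1/2},\sigma)$.*

**Proof.** Consider a coordinate with true value $v$, candidate value $v'$ and sample size $m$. The triangle inequality gives $h(v,v')\le2\sqrt{z/m}$, and so
$$|v'-v|\le4\sqrt{z\min(v,1-v)/m}+4z/m. \tag{5}$$
Also, $\hat p_j\ge p_j/4$ whenever $Np_j\ge4z$, where $p_j=P(A_j)$.

For the bound $Cz/\sqrt n$, we may assume $z\le c\sqrt n$. Assumption 2 gives
$$p_2(y_2-\pi)=\operatorname{Cov}_P(\mathbb 1_B,Y)\ge\kappa^2/2 .$$
Hence $m_2\ge cn$. By (5), each of $\pi',p_2',q_2',y_2'$ is within $Cz/\sqrt n$ of its true value. The bound follows, since both vectors satisfy
$$\theta=\pi+\pi(1-\pi)\frac{q_2-p_2}{p_2(y_2-\pi)}.$$

For the bound $Cz\sigma$, we may now assume $\sigma^2<1/(4n)$ and $z\sigma\le c$. Then $y_1-y_0>3/4$. For $j=0,1$,
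$$Np_j\ge(\Delta\sigma)^{-2}\ge4\max(n,z),$$
so $m_j=n$. Since $q_j\le p_j/\kappa$, inequality (5) gives
$$|y_j'-y_j|\le Cz\sigma,\qquad |p_j'-p_j|+|q_j'-q_j|\le Cz\sigma\Delta\,p_j .$$
Hence $|r_j'-r_j|\le Cz\sigma\Delta$. Recall that $|b|\asymp\Delta$, $|r_1-r_0|\le|b|$ and $|1-r_0|\le|b|$. The three formulas in (2) now give, in turn, $|b'-b|\le Cz\sigma\Delta$, $|\pi'-\pi|\le Cz\sigma$ and $|\theta'-\theta|\le Cz\sigma$. ∎

**Proof of Theorem 3.** Given its sample size, each of the ten estimates is a binomial proportion. Since $h^2$ is at most the Kullback–Leibler divergence, Chernoff's bound gives $\Pr\{mh^2(\hat v,v)\ge z\}\le2e^{-z}$. So the discrepancy $T^*$ of the true vector satisfies $\Pr(T^*\ge z)\le20e^{-z}$.

By (1), $T(\theta)\le T^*$, which proves coverage. Apply Lemma 9 to $\hat\theta$ with $z=T^*+2$. Apply it to each $\theta'$ with $T(\theta')\le\log(20/\alpha)$, taking $z=T^*+\log(20/\alpha)+1$. Squaring and taking expectations completes the proof. ∎

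**Proof of Theorem 4.** The anchors are independent of the second halves, so Theorem 3 applies conditionally on them. This proves coverage, and also the two bounds when $t=1$. For $t<1$, it suffices to show that
$$\mathbb E\Big[\beta_j(A_j)+\min\Big(1,\frac n{MP(A_j)}\Big)\Big]\le Ct. \tag{6}$$
We treat $j=0$, where $r_A=w_0+b\beta_0(A)$. The case $j=1$ is identical, using $r_A=w_1-b\beta_1(A)$.

Let $D=Q(B)-P(B)$. Then $\kappa\Delta\le|D|\le\Delta$ and $4\le b/D\le C$. Fix $A^*\in\mathcal A_0$ with $\beta_0(A^*)+n/(MP(A^*))\le t$.

*Step 1: a uniform deviation bound.* Let $\xi(A)=|\hat P(A)-P(A)|+|\hat Q(A)-Q(A)|$. Let $\xi^*(u)$ be its supremum over lower tails with $P(A)\le u$. These tails are nested, and their union has $P$-mass at most $u$ and $Q$-mass at most $u/\kappa$.

After symmetrization, each empirical process is bounded by $1/N$ times the maximum modulus of a simple random walk, with one step for each sample point in the union. Doob's inequality gives $\mathbb E\,\xi^*(u)^4\le C(u/N)^2$ for $u\ge1/N$. Define
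$$\varepsilon=\frac{\kappa n}{8N|D|},\qquad W=\sup_{A\in\mathcal A_0}\frac{(\xi(A)-\varepsilon)_+}{\max(P(A),1/N)}.$$
Split the supremum at the masses $2^l/N$, and use $(\xi-\varepsilon)_+\le\min(\xi,\xi^4/\varepsilon^3)$. This yields
$$\mathbb EW\le C\sum_{l\ge0}\min\Big(2^{-l/2},\frac{2^l}{(N\varepsilon)^3}\Big)\le\frac C{N\varepsilon}\le\frac{C\Delta}n .$$

*Step 2: comparison with $A^*$.* Let $G$ be the event that $W\le1/4$, $\hat D/D\in[1/2,2]$ and $\hat P(A^*)\ge P(A^*)/2$. The inequalities of Markov and Chebyshev give
$$\Pr(G^c)\le \frac Cn+\frac CM+\frac4{NP(A^*)}\le Ct .$$
Work on $G$, and take a lower tail with $\hat P(A)>0$. Put $\bar u=\max(P(A),1/N)$. Then $\bar u\le\hat P(A)+\varepsilon+\bar u/4$, so $\bar u\le2(\hat P(A)+\varepsilon)$. Therefore
$$\xi(A)\le2\varepsilon+2W\hat P(A). \tag{7}$$
Since $r_A\le1/\kappa$, we have $|\hat r_A-r_A|\le\xi(A)/(\kappa\hat P(A))$. By (7) and the choice of $\varepsilon$,
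$$\Big|\Phi_0(A)-\frac{w_0}{\hat D}-\frac b{\hat D}\beta_0(A)-\operatorname{pen}(A)\Big|\le\frac12\operatorname{pen}(A)+\frac{CW}\Delta .$$
Now $\Phi_0(A_0)\le\Phi_0(A^*)$, $2\le b/\hat D\le C$ and $\operatorname{pen}(A^*)\le Ct$. It follows that
$$\beta_0(A_0)+\operatorname{pen}(A_0)\le C(t+W/\Delta).$$

Inequality (7) also gives $\hat P(A)\le2P(A)+4\varepsilon$, so $1/\operatorname{pen}(A)\le8MP(A)/n+1$. Hence $\min\{1,n/(MP(A_0))\}\le9\operatorname{pen}(A_0)$. On $G^c$, the variable in (6) is at most 2. Since $\mathbb EW/\Delta\le C/n\le Ct$, (6) follows. ∎

**Proof of Theorem 6.** Put $t=nR_{\mathcal A}$. As before, it suffices to prove (6), and we may assume $t\le1/3$. By Chernoff's bound, with probability at least $1-1/n$,
$$\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le\sqrt{\ell/N}\quad\text{and}\quad\Big|\sqrt{\hat Q(A)}-\sqrt{Q(A)}\Big|\le\sqrt{\ell/N}$$
for every $A\in\mathcal A$. Also $\hat D/D\in[1/2,2]$ with probability at least $1-Ct$. Work on both events.

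For sets with $\omega_A\le1/2$, these inequalities give $P(A)\asymp\hat P(A)$, $\hat r_A\le C$ and $|\sqrt{r_A}-\sqrt{\hat r_A}|\le2\omega_A(1+\sqrt{\hat r_A})$. Hence $|r_A-\hat r_A|\le10(1+\hat r_A)\omega_A$.

The minimizer $A^*$ for label $j$ in $R_{\mathcal A}$ has $NP(A^*)\ge9\ell$, so $\omega_{A^*}\le1/2$. Comparing the criterion at $A_j$ and at $A^*$ gives
$$\beta_j(A_j)+\operatorname{pen}(A_j)\le C\{\beta_j(A^*)+\operatorname{pen}(A^*)+\omega_{A^*}/\Delta\}\le Ct .$$
Since $\operatorname{pen}(A_j)\asymp n/(MP(A_j))$, this proves (6). ∎

**Proof of Theorem 7.** We use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). We also make their density ratio close to one, which limits what sequential labels can reveal. For a large absolute constant $C_1$ and a small one $c_0$, put
$$L=\lceil C_1\log d\rceil,\qquad\gamma=c_0L^{-4}(n\tau)^{-1/2},\qquad\delta=\gamma\tau .$$
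We must prove a lower bound $c\delta^2$. Increasing $\theta$ alone by $c/\sqrt N$, in a member of the class constructed below, gives the two-point bound $c/N$. We may therefore assume that $\delta\sqrt N$ exceeds a large constant.

*Step 1: the priors.* Let $\lambda(v)=(1+\delta)v-\gamma$. Both $\lambda$ and $\lambda^{-1}$ move points of $[0,1]$ by at most $\gamma$, and $|\lambda|\le1$ there. Let $\nu_0$ be the equal mixture of a point mass at 0 and the uniform law on $[0,1]$.

For polynomials $f$ of degree at most $L$ on $[0,1]$, Markov's inequality gives $\|f'\|_\infty\le2L^2\|f\|_\infty$, and the Legendre expansion gives $\|f\|_\infty\le(L+1)\|f\|_2$. By Taylor's formula,
$$\Big|\int(f\circ\lambda^{-1}-f)\,d\nu_0\Big|\le4L^2\gamma\|f\|_\infty .$$
Represent this functional as $\int_0^1f\varphi$, with $\varphi$ of degree at most $L$. Then $\int_0^1\varphi=0$ and $\|\varphi\|_\infty\le16L^4\gamma$. So $\nu_1=\nu_0+\varphi(v)\,dv$ is a probability law satisfying
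$$\Big|\frac{d\nu_1}{d\nu_0}-1\Big|\le32L^4\gamma,\qquad\int\lambda(v)^k\,d\nu_1=\int v^k\,d\nu_0\quad(k\le L). \tag{8}$$

Name the features $1,\dots,d$, *mid* and *top*, with $B=\{\textit{top}\}$. Give each of $1,\dots,d$ training mass $3p/d$, give *top* mass $1/3$, and give *mid* the rest. Under hypothesis $H\in\{0,1\}$, reweight the labels by $w_0=1-H\delta$ and $w_1=2$. The unnormalized target density is then $r=w_0+(2-w_0)\eta$.

Set $\eta(\textit{top})=1$, and choose $\eta(\textit{mid})$ so that $r(\textit{mid})=3/2$. Set $\eta(i)=\tau V_i$, with $V_i$ i.i.d. from $\nu_H$. Then $r(i)=1+\tau V_i$ under $H=0$, and $r(i)=1+\tau\lambda(V_i)$ under $H=1$.

With $\bar r=\mathbb E_Pr\in[1.4,5/3]$, we have
$$\pi=\frac{\bar r-w_0}{2-w_0}\in[0.5,0.7],\qquad\theta=\frac{2\pi}{\bar r}\in[\pi+0.1,\,0.9].$$
With probability at least $0.99$, at least $d/3$ of the $V_i$ vanish, and the pair then belongs to the class. By (8), $\bar r$ has the same mean under both priors. Its variance is at most $9p^2\tau^2/d\le1/N$.

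Let $\theta_H$ be the value of $\theta$ at this mean. The display gives $|\theta_1-\theta_0|\ge\delta/4$. By Chebyshev's inequality, $|\theta-\theta_H|\le\delta/16$ with probability at least $0.99$.

*Step 2: the unlabeled data.* Give the procedure a Poisson target sample with intensity $200N\,r\,dP$. It contains the required $2N$ instances with probability at least $0.99$. The training features and the counts at *mid* and *top* carry no information about $H$ or the $V_i$.

The count $K_i$ at $i$ is Poisson with mean $\Lambda r(i)$, where $\Lambda=600Np/d$ and $\Lambda\tau^2\le600$. Relative to Poisson$(\Lambda)$, the likelihood ratios of Poisson$(\Lambda(1+s))$ and Poisson$(\Lambda(1+s'))$ have inner product $e^{\Lambda ss'}$. Expanding this exponential and using (8), the two laws of $K_i$ have total variation distance at most
$$\Big(\sum_{k>L}600^k/k!\Big)^{1/2}\le\frac1{100d}.$$
Hence the two laws of all the counts are within $0.01$. By Poisson tail bounds, with probability at least $0.99$ every count satisfies $|K_i-\Lambda|\le C(\sqrt\Lambda+1)L$.

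*Step 3: the labels.* Fix such counts. For $|s|\le\tau$, the log-likelihood $K_i\log(1+s)-\Lambda s$ has derivative at most $C(\sqrt\Lambda+1)L$ in absolute value. Replacing $s=\tau v$ by $s=\tau\lambda(v)$ therefore changes it by at most $C\gamma L$.

The likelihood of a training label at $i$ is the same function of $V_i$ under both hypotheses. Requests depend only on observed data, so the posterior factorizes over $i$. Together with (8), this shows that after any history the two posteriors of $V_i$ have density ratio in $[1-C\gamma L^4,\,1+C\gamma L^4]$.

The two predictive probabilities of a positive label at $i$ obey the same ratio bound, and both are at most $\tau\le1/2$. Their Bernoulli divergence is thus at most $C\tau\gamma^2L^8$. A label at *mid* contributes at most $C\delta^2$, and a label at *top* contributes nothing. The total conditional divergence is at most $Cn\tau\gamma^2L^8=Cc_0^2$.

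For small $c_0$, the two laws of all observations are therefore within $0.03$ in total variation. Under one of the hypotheses, the estimate is at distance at least $\delta/8$ from $\theta_H$ with probability at least $0.48$. Discard the events that the pair is outside the class, that $|\theta-\theta_H|>\delta/16$, and that the Poisson sample is too small. Some pair in the class then has error at least $\delta/16$ with probability at least $0.45$. ∎
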